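# A Short Proof of the Isomorphism Theorem for the Category Gm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Streufert's characterization of the isomorphisms in **Gm**, his category of extensive-form games. By that theorem, a **Gm** morphism is an isomorphism iff its node transformation is a bijection restricting to a homeomorphism on decision nodes, its player transformation is a bijection, and its run transformation is a preorder isomorphism for each player. The proof identifies the morphisms as the functions that preserve six relations, so that the isomorphisms are the bijective morphisms that also reflect them. Reflecting three of the relations is exactly what the theorem's conditions say, and the other three are then reflected automatically. The argument is self-contained and applies to every **Gm** game, including those with infinite runs, uncountably many actions, or imperfect recall.

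*Keywords:* Game isomorphism, Choice partition, Relational structure. *Classifications:* MSC 91A70, JEL C73.

## 1. Introduction

### 1.1. Overview

A bijection that preserves a relation need not reflect it. So to describe the isomorphisms in a category of structured sets, one must find out which parts of the structure a bijective morphism can fail to reflect. This paper does so for the category **Gm** of Streufert 2026 (henceforth "S26", first posted in 2021). The result is a short proof of the main theorem there, S26 Proposition 4.4, together with the characterization for labeled trees on which it rests, S26 Proposition 4.3.

There are two steps. First, Propositions 2.3 and 3.3 show that a game morphism is simply a function preserving six relations. The useful one is the "same choice" relation on edges, which replaces the continuity of the function-valued action transformation. Second, Lemma C.1 shows that a bijective morphism always reflects edges, and that it reflects choices whenever it reflects information sets. Table 1.1 shows how the theorem can then be read off.

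| Relation | Axiom that preserves it | A bijective morphism reflects it |
|---|---|---|
| edges, $E$ | (cE) | always |
| end nodes, $X\setminus W$ | part of (gZ) | always |
| same information set, $\sim$ | (cH) | iff it is a homeomorphism on decision nodes |
| same choice, $\approx$ | (cL) | whenever it reflects $\sim$ |
| same player, $\equiv$ | (gK) | iff its player transformation is a bijection |
| mover's preference, $R$ | (gU) | iff its run transformation is a preorder isomorphism for each player |

*Table 1.1. The proof in outline. Terms are defined in Sections 2 and 3.*

Propositions 4.1 and 4.2 state the theorem, and Corollary 4.3 recovers the further properties of isomorphisms listed in S26. Corollary 4.4 adds a small sharpening: for a **Gm** morphism, the bijectivity of the node transformation follows from the other conditions.

### 1.2. Placement in Literature

The category and the theorem are Streufert's, and I know of no proof other than his. His earlier category of node-and-choice games has a related theorem (Streufert 2020, Theorem 3.4). There a morphism carries separate maps for players, nodes, choices, and utilities, and it is an isomorphism iff all of them are bijections. Isomorphisms of games and game forms were studied before that by Peleg, Rosenmüller, and Sudhölter 1999, among others.

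Other categories have more specialized games as objects. Duzi, Szeptycki, and Tholen 2024 treats infinite games of perfect information. Tohmé and Viglizzo 2023 and Kawamori 2026 treat strategic games. The morphisms of Tohmé and Viglizzo preserve accessibility and preference relations, which is close in spirit to the description of **Gm** given here.

Two ideas used below are classical. One is to regard a choice as a set of edges, or of successor nodes, as in Kuhn 1953 and Selten 1975 (see S26 Section A.2). The other is that an isomorphism of relational structures is a bijection that preserves and reflects the relations, and that reflection is automatic for relations that are graphs of total operations (see for example Hodges 1993). This paper's contribution is to bring them to bear on **Gm**.

### 1.3. Motivation and comparison

The proof in S26 works with the transformations that a morphism induces on actions, players, and runs. It derives identity and composition laws for all three (Lemmas B.5, B.6, and C.3–C.5 there) and constructs a forgetful functor. Its Appendix E then uses six more lemmas. Sufficiency is proved by computing the induced transformations of the candidate inverse and checking the axioms for them. Necessity is proved separately, from the composition laws and the functor.

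The proof here obtains both directions at once, from one lemma. It needs no next-node function, no forgetful functor, and no composition law for action or player transformations. Nor does it compute either of those transformations for the candidate inverse. It also shows why edges and actions are missing from the characterization: a node has at most one incoming edge, and a choice has exactly one edge at each node of its information set.

Some elementary facts are common to both proofs. Statement (2) below corresponds to S26 Proposition 2.2, and Lemma C.1(a) to S26 Lemma E.1(a). Both are proved here, and no result of S26 is assumed.

### 1.4. Organization

Sections 2 and 3 recall the categories **CLT** and **Gm** and describe their morphisms by relations. Section 4 characterizes their isomorphisms. Appendices A, B, and C contain the proofs for Sections 2, 3, and 4, respectively.

## 2. Relations for CLT

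### 2.1. Out-trees

Definitions 2.1, 2.2, 3.1, and 3.2 are those of S26. Primes mark the components of a target object, and $\bar f(S)$ is the image of a set $S$ under $f$.

An *out-tree* is a directed graph $(X,E)$, with $E\subseteq X^2$, that has a *root* $r$ from which each node is reached by exactly one walk. Edges are written $xy$. Note that

$$\text{no edge enters } r,\text{ and exactly one edge enters each other node.}\tag{1}$$

Indeed, an edge into $r$ would give a second walk from $r$ to $r$. Any other node is entered by the last edge of its walk, and two entering edges would give it two walks.

The set $W$ of *decision nodes* consists of the nodes that some edge leaves. The members of $X\setminus W$ are *end nodes*. Write $x\preccurlyeq y$ if there is a walk from $x$ to $y$, write $x\prec y$ if also $x\ne y$, and let $P(y)=\{x\mid x\prec y\}$. A *run* is the node set of a walk from $r$ that is infinite or stops at an end node. Let $\mathcal Z$ be the collection of runs.

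### 2.2. Continuously labeled trees (CLTs)

A partitioned set is topologized by declaring the unions of cells to be open. The cell containing a point is then that point's smallest neighborhood. Hence

$$\text{a map between partitioned sets is continuous iff it sends each cell into a cell.}\tag{2}$$

Below, $W$ is partitioned into information sets. All other sets are discrete, that is, partitioned into singletons. So a map from $W$ to a discrete set is continuous iff it is constant on each information set.

**Definition 2.1.** A *CLT* is a tuple $\Theta=(X,E,\mathcal H,\lambda)$ such that

- (C1) $(X,E)$ is an out-tree,
- (C2) $\mathcal H$ partitions $W$ into *information sets*,
- (C3) $\lambda$ maps $E$ onto a set of *actions*, and gives distinct labels to distinct edges leaving the same node, and
- (C4) the feasible set $F(x)=\{\lambda(xy)\mid xy\in E\}$ is constant on each information set.

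### 2.3. CLT morphisms

Consider CLTs $\Theta$ and $\Theta'$ and a *node transformation* $\tau:X\to X'$. Abbreviate $\tau(x)\tau(y)$ by $\tau(xy)$. Suppose that $\tau$ sends edges to edges. Then it restricts to a function $\tau|_{W,W'}:W\to W'$. Also, by (C3), each $x\in W$ has a well-defined *action transformation* $\alpha_x:F(x)\to F'(\tau(x))$ given by

$$\alpha_x(\lambda(xy))=\lambda'(\tau(xy))\quad\text{for each edge } xy.\tag{3}$$

This is the definition in S26, with each feasible action named by the edge that it labels.

**Definition 2.2.** The tuple $[\Theta,\Theta',\tau]$ is a *CLT morphism* iff

- (cE) $\tau$ sends edges to edges,
- (cH) $\tau|_{W,W'}$ is continuous, and
- (cL) $x\mapsto\alpha_x$ is continuous on $W$.

These are the arrows of **CLT**. They are composed by composing node transformations, and the identities are the tuples $[\Theta,\Theta,\mathrm{id}_X]$.

Now write $x_1\sim x_2$ if $x_1$ and $x_2$ lie in the same information set. For two edges, write

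$$x_1y_1\approx x_2y_2\quad\text{iff}\quad x_1\sim x_2\ \text{ and }\ \lambda(x_1y_1)=\lambda(x_2y_2).$$

Both are equivalence relations, and the classes of $\approx$ are the *choices*. Say that $\tau$ *preserves* a relation if related elements have related images. Say that it *reflects* the relation if elements with related images are related.

**Proposition 2.3.** *Suppose $\Theta$ and $\Theta'$ are CLTs and $\tau:X\to X'$. Then $[\Theta,\Theta',\tau]$ is a morphism iff $\tau$ preserves $E$, $\sim$, and $\approx$. In particular, **CLT** is a category.* (Proof A.1.)

## 3. Relations for Gm

### 3.1. Games

**Definition 3.1.** A *game* is a tuple $\Gamma=(X,E,\mathcal H,\lambda,\kappa,U)$ such that

- (G1) $\Theta=(X,E,\mathcal H,\lambda)$ is a CLT,
- (G2) $\kappa$ maps $W$ continuously onto a set $I$ of *players*, and
- (G3) $U$ lists a *utility function* $U_i:\mathcal Z\to[-\infty,\infty]$ for each $i\in I$.

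Write $Z_1\lesssim_i Z_2$ if $U_i(Z_1)\le U_i(Z_2)$.

### 3.2. Game morphisms

Consider games $\Gamma$ and $\Gamma'$ and an edge-preserving $\tau:X\to X'$. Say that $\tau$ *preserves ends* if $\bar\tau(X\setminus W)\subseteq X'\setminus W'$. In that case the image of a run is a walk from $\tau(r)$ that is infinite or stops at an end node. Prefixing the walk from $r'$ to $\tau(r)$ makes it a run. This defines the *run transformation* $\zeta:\mathcal Z\to\mathcal Z'$,

$$\zeta(Z)=P'(\tau(r))\cup\bar\tau(Z).\tag{4}$$

Say that $\tau$ *preserves control* if $\kappa(x_1)=\kappa(x_2)$ implies $\kappa'(\tau(x_1))=\kappa'(\tau(x_2))$. In that case, since $\kappa$ is onto, there is exactly one *player transformation* $\iota:I\to I'$ with

$$\iota\circ\kappa=\kappa'\circ\tau|_{W,W'}.\tag{5}$$

**Definition 3.2.** The tuple $[\Gamma,\Gamma',\tau]$ is a *game morphism* iff

- (gZ) $[\Theta,\Theta',\tau]$ is a CLT morphism that preserves ends,
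- (gK) $\tau$ preserves control, and
- (gU) for each $i\in I$, $\zeta$ is monotone from $(\mathcal Z,\lesssim_i)$ to $(\mathcal Z',\lesssim'_{\iota(i)})$.

These are the arrows of **Gm**, with composition and identities as in **CLT**.

Two more relations remove the players' names from the axioms. For decision nodes $x,x_1,x_2$ and runs $Z_1,Z_2$, write

$$x_1\equiv x_2\ \text{ iff }\ \kappa(x_1)=\kappa(x_2),\qquad\quad R(x,Z_1,Z_2)\ \text{ iff }\ Z_1\lesssim_{\kappa(x)}Z_2 .$$

The image of a triple $(x,Z_1,Z_2)$ under $\tau$ is understood to be $(\tau(x),\zeta(Z_1),\zeta(Z_2))$.

**Proposition 3.3.** *Suppose $\Gamma$ and $\Gamma'$ are games and $\tau:X\to X'$. Then $[\Gamma,\Gamma',\tau]$ is a morphism iff $\tau$ preserves $E$, ends, $\sim$, $\approx$, $\equiv$, and $R$. Further, **Gm** is a category.* (Proof B.1.)

## 4. Isomorphisms

### 4.1. The characterization

A *preorder isomorphism* is a monotone bijection with a monotone inverse. The next two propositions are S26 Propositions 4.3(a,b) and 4.4(a–c).

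**Proposition 4.1.** *In **CLT**, a morphism $[\Theta,\Theta',\tau]$ is an isomorphism iff $\tau$ is a bijection and $\tau|_{W,W'}$ is a homeomorphism.* (Proof C.2.)

**Proposition 4.2.** *In **Gm**, a morphism $[\Gamma,\Gamma',\tau]$ is an isomorphism iff*

- (a) *$[\Theta,\Theta',\tau]$ is an isomorphism in **CLT**,*
- (b) *$\iota$ is a bijection, and*
- (c) *for each $i\in I$, $\zeta$ is a preorder isomorphism from $(\mathcal Z,\lesssim_i)$ to $(\mathcal Z',\lesssim'_{\iota(i)})$.* (Proof C.2.)

### 4.2. Further properties

The first corollary collects the remaining parts of those two propositions, namely S26 Propositions 4.3(c–p) and 4.4(d,e).

**Corollary 4.3.** *Suppose $[\Theta,\Theta',\tau]$ is an isomorphism in **CLT**. Then the following hold.*

- (a) *Its inverse is $[\Theta',\Theta,\tau^{-1}]$.*
- (b) *$\tau$ and $\tau^{-1}$ induce mutually inverse bijections on edges, on end nodes, on information sets, and on runs.*
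- (c) *$\tau(r)=r'$, $\tau$ preserves and reflects $\preccurlyeq$ and $\prec$, and $\bar\tau(P(y))=P'(\tau(y))$ for each $y\in X$.*
- (d) *The isomorphism and its inverse preserve ends, and their run transformations are the two bijections on runs in (b).*
- (e) *Each $\alpha_x$ is a bijection, and the inverse's action transformation at $\tau(x)$ is $\alpha_x^{-1}$.*

*Further, if $[\Gamma,\Gamma',\tau]$ is an isomorphism in **Gm**, then its inverse is $[\Gamma',\Gamma,\tau^{-1}]$, whose player transformation is $\iota^{-1}$.* (Proof C.3.)

S26 notes that the surjectivity of $\iota$ need not be assumed. In **Gm**, the bijectivity of $\tau$ need not be assumed either.

**Corollary 4.4.** *In **Gm**, a morphism $[\Gamma,\Gamma',\tau]$ is an isomorphism iff $\tau|_{W,W'}$ is a homeomorphism, $\iota$ is injective, and condition (c) of Proposition 4.2 holds.* (Proof C.4.)

## Appendix A. For CLT

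**Proof A.1 (for Proposition 2.3).** Axiom (cE) says that $\tau$ preserves $E$. Given this, (2) shows that (cH) says that $\tau$ preserves $\sim$. Assume both, and take $x_1\sim x_2$. Then $\tau(x_1)\sim'\tau(x_2)$. So by (C4) for $\Theta$ and $\Theta'$, the functions $\alpha_{x_1}$ and $\alpha_{x_2}$ have the same domain and the same codomain. By (3), they are equal iff, for all edges $x_1y_1$ and $x_2y_2$,

$$\lambda(x_1y_1)=\lambda(x_2y_2)\quad\text{implies}\quad\lambda'(\tau(x_1y_1))=\lambda'(\tau(x_2y_2)).$$

Thus (cL) says that $\tau$ preserves $\approx$. Finally, identity maps preserve relations, and so do composites of maps that preserve them. Hence **CLT** is a category. ∎

## Appendix B. For Gm

**Proof B.1 (for Proposition 3.3).** By Proposition 2.3, (gZ) says that $\tau$ preserves $E$, ends, $\sim$, and $\approx$. Axiom (gK) says that $\tau$ preserves $\equiv$. Assume both. The players $i$ are exactly the values $\kappa(x)$, and $\iota(\kappa(x))=\kappa'(\tau(x))$ by (5). So (gU) says that $\tau$ preserves $R$.

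It follows that **Gm** is a category, provided that run transformations respect identities and composition. Let ${\downarrow}S$ be the set of nodes that weakly precede some member of $S$. A run contains the predecessors of its members, so (4) gives $\zeta(Z)={\downarrow}\bar\tau(Z)$. This is $Z$ when $\tau$ is an identity. Further, a second morphism's $\tau'$ sends walks to walks, so ${\downarrow}\overline{\tau'}({\downarrow}\bar\tau(Z))={\downarrow}\overline{\tau'\circ\tau}(Z)$. ∎

## Appendix C. For Isomorphisms

**Lemma C.1.** *Suppose $[\Theta,\Theta',\tau]$ is a CLT morphism and $\tau$ is a bijection. Then (a) $\tau$ reflects $E$, and (b) if $\tau$ reflects $\sim$, it reflects $\approx$.*

*Proof.* (a) An edge entering $\tau^{-1}(r')$ would be sent to an edge entering $r'$. So (1) gives $\tau(r)=r'$. Now suppose $\tau(xy)\in E'$. Then $\tau(y)\neq r'$, so $y\ne r$, so there is an edge $wy\in E$. The edges $\tau(wy)$ and $\tau(xy)$ both enter $\tau(y)$, so they coincide by (1). Hence $xy=wy\in E$.

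(b) Take edges with $\tau(x_1y_1)\approx'\tau(x_2y_2)$. Then $\tau(x_1)\sim'\tau(x_2)$, so $x_1\sim x_2$. By (C4) there is an edge $x_2z\approx x_1y_1$. Since $\tau$ preserves $\approx$ by Proposition 2.3,

$$\tau(x_2z)\approx'\tau(x_1y_1)\approx'\tau(x_2y_2).$$

The first and last of these edges both leave $\tau(x_2)$, so they coincide by (C3). Hence $x_2y_2=x_2z\approx x_1y_1$. ∎

**Proof C.2 (for Propositions 4.1 and 4.2).** In both categories, arrows are composed by composing node transformations. So a morphism is an isomorphism iff $\tau$ is a bijection and $\tau^{-1}$ defines a morphism in the opposite direction. In particular, both sides of each proposition imply that $\tau$ is a bijection, so assume that it is.

By Lemma C.1(a), $\tau$ is an isomorphism of directed graphs. Therefore $\tau$ and $\tau^{-1}$ match up the two trees' roots, edges, decision nodes, end nodes, and runs. By (4), their run transformations just take images, and so are mutually inverse. Consequently $\tau^{-1}$ preserves $E$ and ends, and it preserves any one of $\sim$, $\approx$, $\equiv$, $R$ iff $\tau$ reflects that relation.

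*Proposition 4.1.* By Proposition 2.3 and Lemma C.1(b), $\tau^{-1}$ defines a CLT morphism iff $\tau$ reflects $\sim$. By (2), this says that the continuous bijection $\tau|_{W,W'}$ has a continuous inverse.

*Proposition 4.2.* By Propositions 2.3 and 3.3, $\tau^{-1}$ defines a game morphism iff (a) holds and $\tau$ reflects $\equiv$ and $R$. By (5) and the surjectivity of $\kappa$, reflecting $\equiv$ says that $\iota$ is injective. This is (b), because the right side of (5) is onto and hence so is $\iota$. In the same way, reflecting $R$ says that

$$\zeta(Z_1)\lesssim'_{\iota(i)}\zeta(Z_2)\quad\text{implies}\quad Z_1\lesssim_i Z_2$$

for all players $i$ and runs $Z_1,Z_2$. This is (c), because $\zeta$ is a bijection and is monotone by (gU). ∎

**Proof C.3 (for Corollary 4.3).** Proof C.2 identified the inverse in each category. It also showed that $\tau$ is a graph isomorphism which preserves and reflects $\sim$, and that the run transformations take images. This gives (a)–(d).

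For (e), equation (3) shows that $\alpha_x$ sends $\lambda(xy)$ to $\lambda'(\tau(xy))$, and that the inverse's action transformation at $\tau(x)$ sends it back. As $xy$ ranges over the edges leaving $x$, these labels exhaust $F(x)$ and $F'(\tau(x))$. So the two functions are mutually inverse. Likewise, by (5), the inverse's player transformation sends $\iota(\kappa(x))=\kappa'(\tau(x))$ back to $\kappa(x)$. ∎

**Proof C.4 (for Corollary 4.4).** Necessity follows from Propositions 4.1 and 4.2. Conversely, assume the three conditions. Since $\tau|_{W,W'}$ is onto, (5) shows that $\iota$ is onto. So by the same propositions, it suffices to show that $\tau$ maps $X\setminus W$ bijectively to $X'\setminus W'$.

If $I$ is empty, then $W$ and $W'$ are empty, and each game has a single node. Otherwise $\zeta$ is a bijection by (c). End nodes correspond one-to-one with finite runs. Further, $\zeta$ sends infinite runs to infinite runs, and sends the run ending at $y$ to the run ending at $\tau(y)$. So $\zeta$ is a bijection on finite runs, and hence $\tau$ is a bijection on end nodes. ∎
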